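# A lower bound for Gauss-Seidel predictors with a limited list of sweep orders in approximate proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Approximate proximal point algorithms (APPA) for monotone variational inequalities accept any predictor that passes a relative error test. For a problem with $m$ blocks, a natural predictor is one Gauss-Seidel sweep. We determine its cost when each sweep takes its order from a list of at most $2^H$ permutations, fixed before the problem is given. We consider strongly monotone problems with Lipschitz coupling and condition number $\kappa$. For large $m$, $1\le H\le m/(\ln m)^2$ and $\ln m\le\kappa\le m$, the best lists need $\Theta(\kappa\ln(m/H))$ iterations in the worst case to halve the distance to the solution. The Jacobi predictor needs only $O(\kappa)$.

The lower bound holds for both standard correction directions, even if orders and step sizes are chosen with full knowledge of the problem. It assumes that no iterate is farther from the solution than the starting point, and that no step combines a non-separating predictor with a correction length below $1/m$. The example has nonlinear coupling and blocks of dimension polynomial in $m$. It reads the order from the partly updated point, predicts how the order continues, and amplifies the prediction error along that continuation.

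**Key words:** Monotone variational inequality, Approximate proximal point algorithm (APPA), Prediction and correction, Gauss-Seidel sweep, Random ordering, Lower bound

## INTRODUCTION

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$ be continuous and monotone. The variational inequality problem asks for $u^*\in\Omega$ with

$$(u-u^*)^{\rm T}F(u^*)\ge0,\quad\forall u\in\Omega. \tag{1}$$

Given $u\in\Omega$ and $\beta>0$, an APPA computes a predictor $\tilde v$ with error $\xi$:

$$\tilde v=P_\Omega[u-\beta F(\tilde v)+\xi],\qquad e=u-\tilde v,\qquad d=e+\xi. \tag{2}$$

Here $P_\Omega$ is the Euclidean projection. The next iterate is one of

$$\text{(Algorithm I)}\quad u^+=P_\Omega[u-\alpha d],\qquad \text{(Algorithm II)}\quad u^+=P_\Omega[u-\alpha\beta F(\tilde v)]. \tag{3}$$

These corrections go back to (Korpelevich, 1976; He, 1997; Tseng, 2000). Tao (2007) compared them and showed that $\xi$ may have any form, as long as

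$$|e^{\rm T}\xi|\le\nu\|e\|^2,\qquad\|\xi\|\le\mu\|e\|,\qquad 0<\nu<1\le\mu. \tag{4}$$

Under Eq.(4), both corrections reduce the distance to the solutions for $0<\alpha<2e^{\rm T}d/\|d\|^2$.

Tao used this freedom for separated problems, with the Gauss-Seidel principle of using the newest information as motivation. We consider the following block form of that structure:

$$\Omega=\Omega_1\times\cdots\times\Omega_m,\qquad F(u)=\big(F^0_1(u_1),\dots,F^0_m(u_m)\big)+G(u). \tag{5}$$

Each $F_i^0$ is continuous and monotone. The predictor solves the block problems

$$\tilde v_i=P_{\Omega_i}\big[u_i-\beta F_i^0(\tilde v_i)-\beta G_i(z^{(i)})\big]. \tag{6}$$

This is Eq.(2) with $\xi_i=\beta[G_i(\tilde v)-G_i(z^{(i)})]$.

The predictor implemented in (Tao, 2007) has $z^{(i)}=u$, so it is of Jacobi type in the coupling $G$. A *Gauss-Seidel predictor* visits the blocks in an order $\pi(1),\dots,\pi(m)$. Its point $z^{(i)}$ takes the blocks visited before $i$ from $\tilde v$ and the others from $u$. We ask how well the algorithms can do when the principle is carried out in this way.

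The order is known to matter. For positive definite linear systems, a fixed order can lose a logarithmic factor (Oswald, 1994), because triangular truncation has norm of order $\ln m$ (Kwapień and Pełczyński, 1970). Oswald and Zhou (2017) removed this factor by uniform reshuffling. They also gave an argument of Kashin showing that every matrix has a good order, which depends on the matrix. For cyclic minimization methods, see the upper bounds of (Beck and Tetruashvili, 2013; Sun and Hong, 2015) and the fixed-order lower bound of (Sun and Ye, 2021). Uniformly permuted coordinate descent is analyzed further in (arXiv:2612.09654, 2026). For variational inequalities, Song and Diakonikolas (2023) gave a cyclic method that loses at most a factor $\sqrt m$, and Wei *et al*. (2026) gave an adaptive cyclic method.

Between one order and all $m!$ orders lie alternating sweeps, cyclic shifts, seeded pseudorandom permutations, and trying several orders to keep the best. We know of no earlier lower bound that covers such schemes. We model them by lists $\Pi_0,\Pi_1,\dots$, each containing at most $2^H$ orders. Iteration $k$ may use any order in $\Pi_k$ and any $\alpha_k,\beta_k>0$. A run is called *regular* if, at every iteration,

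- (R1) $\|u^{k+1}-u^*\|\le\|u^0-u^*\|$;
- (R2) $(e^k)^{\rm T}d^k>0$ (the predictor is *separating*), or $\alpha_k\ge1/m$.

Every run that satisfies Eq.(4) and takes $\alpha_k$ in Tao's range is regular until it reaches the solution, whatever $\nu$ and $\mu$ are. Longer correction steps are allowed as well.

Let $\mathcal P(m,\kappa)$, $\kappa\ge1$, be the class of problems Eq.(5) in which $G$ is $1$-Lipschitz and $F$ is strongly monotone with modulus $1/\kappa$. The blocks may have any finite dimension. Let $T(m,H,\kappa)$ be the least $T$ for which some lists have this property: for every problem in the class and every starting point, some regular run halves the distance to $u^*$ within $T$ iterations. We prove that

$$T(m,H,\kappa)=\Theta\big(\kappa\ln(m/H)\big) \tag{7}$$

for large $m$, $1\le H\le m/(\ln m)^2$ and $\ln m\le\kappa\le m$. In particular, for fixed $0<\delta<1$, even $2^{m^{1-\delta}}$ orders per sweep leave a loss of order $\ln m$ against the Jacobi predictor.

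The main contribution is the lower bound for arbitrary lists. The upper bound carries the ideas of Oswald and Zhou over to nonlinear maps and is included to show sharpness.

Section 2 collects three lemmas. Sections 3 and 4 prepare the upper and lower bounds, and Section 5 proves the main result. Section 6 describes the matching algorithm and some consequences. Throughout, $m\ge2$ and $H\ge1$ are integers, $[a]_+=\max\{a,0\}$, and constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## PRELIMINARIES

The first lemma adds strong monotonicity to the contraction estimates of (Tao, 2007).

**Lemma 1** For a problem in $\mathcal P(m,\kappa)$, let $0<\beta\le\kappa/4$ and $\alpha=1$. Then both corrections satisfy

$$\|u^+-u^*\|^2\le(1-\beta/\kappa)\|u-u^*\|^2-\tfrac12\|e\|^2+\|\xi\|^2. \tag{8}$$

**Proof** Eq.(2) and strong monotonicity give

$$(\tilde v-x)^{\rm T}[d-\beta F(\tilde v)]\ge0\ \ (x\in\Omega),\qquad(\tilde v-u^*)^{\rm T}F(\tilde v)\ge\kappa^{-1}\|\tilde v-u^*\|^2. \tag{9}$$

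Put $\Delta=\|u-u^*\|^2-\|u^+-u^*\|^2$. For Algorithm I, nonexpansiveness of the projection gives

$$\Delta\ge2e^{\rm T}d-\|d\|^2+2(\tilde v-u^*)^{\rm T}d.$$

For Algorithm II, use $\|P_\Omega(v)-u^*\|^2\le\|v-u^*\|^2-\|v-P_\Omega(v)\|^2$ and then Eq.(9) with $x=u^+$:

$$\begin{aligned}\Delta&\ge\|u-u^+\|^2+2\beta(u^+-u^*)^{\rm T}F(\tilde v)\\&\ge\|u-u^+\|^2+2(u^+-\tilde v)^{\rm T}d+2\beta(\tilde v-u^*)^{\rm T}F(\tilde v)\\&\ge2e^{\rm T}d-\|d\|^2+2\beta(\tilde v-u^*)^{\rm T}F(\tilde v).\end{aligned}$$

By Eq.(9), in both cases $\Delta\ge\|e\|^2-\|\xi\|^2+2(\beta/\kappa)\|\tilde v-u^*\|^2$. Eq.(8) follows from $\|u-u^*\|^2\le2\|e\|^2+2\|\tilde v-u^*\|^2$ and $2\beta/\kappa\le1/2$. ∎

The Jacobi predictor with $\beta=1/4$ has $\|\xi\|\le\|e\|/4$. It therefore halves the distance in $O(\kappa)$ iterations.

The next lemma uses the dyadic argument of Rademacher and Menshov; compare (Oswald, 1994) for matrices.

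**Lemma 2** Let $h:\Omega\to\mathbb R^n$ be $\lambda$-Lipschitz. Let $z^0,\dots,z^s\in\Omega$, where $z^p$ differs from $z^{p-1}$ only in block $i_p$, and the $i_p$ are distinct. Then

$$\Big(\sum_{p=1}^s\|h_{i_p}(z^{p-1})-h_{i_p}(z^0)\|^2\Big)^{1/2}\le\lambda\lceil\log_2s\rceil\,\|z^s-z^0\|.$$

**Proof** The case $s=1$ is trivial. For $s\ge2$, put $q=\lceil s/2\rceil$ and replace $z^0$ by $z^q$ in the terms with $p>q$. The increments of the two halves are orthogonal. By induction, the resulting vector has norm at most $\lambda(\lceil\log_2s\rceil-1)\|z^s-z^0\|$. The replacement changes the vector by a subvector of $h(z^q)-h(z^0)$, whose norm is at most $\lambda\|z^s-z^0\|$. ∎

The source of instability will be a banded Hilbert matrix, the classical example for triangular truncation.

**Lemma 3** Let $M$ be the $r\times r$ matrix with $M_{pq}=1/[32(p-q)]$ for $1\le|p-q|\le s$, and zeros elsewhere. Then $\|M\|\le1/8$. If $b\ln s\ge64$, $f_0>0$ and

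$$f_p\ge f_0+b\sum_{1\le q<p}M_{pq}f_q,\quad p=1,\dots,r,$$

then $f_r\ge2^{\lfloor(r-1)/s\rfloor}f_0$.

**Proof** $M$ is a finite section of a Toeplitz operator whose symbol has modulus $\frac1{16}|\sum_{k\le s}\sin(kx)/k|$. These sums are bounded in modulus by $\int_0^\pi t^{-1}\sin t\,dt<2$ (Gronwall, 1912). This gives the norm bound.

By induction, every $f_p\ge f_0$. For $p>s$ we have $b\sum_{q<p}M_{pq}\ge b\ln s/32\ge2$. Hence $f_p\ge2\min\{f_{p-s},\dots,f_{p-1}\}$, and a second induction gives the claim. ∎

We also use Kirszbraun's (1934) theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

## PRELIMINARY ANALYSIS FOR THE UPPER BOUND

Split the blocks into

$$w=\min\{m,\max\{1,\lfloor H/\log_2m\rfloor\}\}$$

nonempty groups of size at most $\lceil m/w\rceil$, and fix an order inside each group. Let $\Pi^*$ consist of the $w!\le2^H$ orders obtained by permuting the groups. Put

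$$\Gamma=1+\big\lceil\log_2\lceil m/w\rceil\big\rceil,\qquad\beta=1/(20\Gamma). \tag{10}$$

**Theorem 1** For every problem in $\mathcal P(m,\kappa)$ and every $u\in\Omega$, a uniformly random order from $\Pi^*$, with $\beta$ as in Eq.(10), satisfies

$$\mathbb E\|\xi\|^2\le\tfrac1{16}\mathbb E\|e\|^2. \tag{11}$$

In particular, some order in $\Pi^*$ satisfies $\|\xi\|\le\|e\|/4$. With $\alpha=1$, using such an order at every iteration gives, for either correction,

$$\|u^k-u^*\|^2\le\Big(1-\frac1{20\kappa\Gamma}\Big)^k\|u^0-u^*\|^2. \tag{12}$$

Independent uniform orders from $\Pi^*$ give Eq.(12) in expectation.

**Proof** Divide the sweep into stages $j=0,1,\dots$. Before stage $j$, $n_j$ groups remain, where $n_0=w$ and $n_{j+1}=\lfloor n_j/2\rfloor$. Let $z_j$ be the point at the start of stage $j$, let $I_j$ be the set of blocks visited in that stage, and put $\delta_j^2=\mathbb E\|z_{j+1}-z_j\|^2$. Thus $\mathbb E\|e\|^2=\sum_j\delta_j^2$.

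We first show that every $\beta$-Lipschitz map $h$ satisfies

$$\Big(\mathbb E\sum_{i\in I_j}\|h_i(z^{(i)})-h_i(z_j)\|^2\Big)^{1/2}\le\beta\Gamma\delta_j=\delta_j/20. \tag{13}$$

Insert the value of $h_i$ at the point $z$ where the group of $i$ begins. By Lemma 2, the differences inside the groups contribute at most $\beta(\Gamma-1)\delta_j$.

For the other differences, suppose that $l$ groups remain. Given the past, the next group is uniform among them. Its expected squared contribution is therefore at most $\beta^2\mathbb E\|z-z_j\|^2/l\le\beta^2\delta_j^2/l$. Since $\sum_{l=n_{j+1}+1}^{n_j}1/l\le1$, Eq.(13) follows.

Now let $h_i(z)$ be the displacement $u_i-\tilde v_i$ that Eq.(6) would produce with $z$ in place of $z^{(i)}$. Resolvents are nonexpansive, so this $h$ is $\beta$-Lipschitz, and $e_i=h_i(z^{(i)})$. Let $a_j^2$ be the expectation of $\sum\|h_i(z_j)\|^2$ over the blocks that remain before stage $j$.

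The stage uses a uniformly random subset of the remaining groups, and this subset contains at least half of them. Eq.(13) and the triangle inequality give

$$a_j/\sqrt2-\delta_j/20\le\delta_j\le a_j+\delta_j/20,\qquad a_{j+1}\le a_j/\sqrt2+\beta\delta_j.$$

Hence $a_{j+1}\le0.76a_j$ and $\delta_j\le1.6(0.76)^j\delta_0$. Consequently,

$$\sum_j\mathbb E\|\tilde v-z_j\|^2=\sum_j(j+1)\delta_j^2\le16\,\mathbb E\|e\|^2. \tag{14}$$

For $i\in I_j$, write

$$\xi_i=\beta[G_i(\tilde v)-G_i(z_j)]-\beta[G_i(z^{(i)})-G_i(z_j)].$$

Apply Eq.(14) to the first term, and Eq.(13) with $h=\beta G$ to the second. We obtain

$$(\mathbb E\|\xi\|^2)^{1/2}\le(4\beta+1/20)(\mathbb E\|e\|^2)^{1/2}\le\tfrac14(\mathbb E\|e\|^2)^{1/2}.$$

This is Eq.(11). Lemma 1 gives the remaining assertions. ∎

## PRELIMINARY ANALYSIS FOR THE LOWER BOUND

From now on,

$$\Lambda=\ln\frac{m}{H\ln m}\ge\Lambda_0, \tag{15}$$

where $\Lambda_0$ is a sufficiently large absolute constant. In particular, $m$ is large and $\Lambda\le\ln m$.

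The main construction is one Lipschitz map whose sweep is unstable in every order of a given list. It uses the halving algorithm of online learning (Littlestone, 1988).

**Theorem 2** Assume Eq.(15), and let $\Pi$ contain at most $2^H$ orders. There are a Euclidean space $V=V_1\times\cdots\times V_m$ with $\dim V_i=1+12H(H+1)$ and a $\frac12$-Lipschitz map $B:\mathbb R\times V\to V$ with $B(0,0)=0$ that have the following property.

Let $\pi\in\Pi$, $\tau>0$ and $128/\Lambda\le b\le1$. Start from $v=0$ and overwrite successively

$$v_i\leftarrow-bB_i(\tau,v),\qquad i=\pi(2),\dots,\pi(m). \tag{16}$$

Then the final vector satisfies $\|v\|\ge m^{10}\tau$.

**Proof** Put

$$r=\Big\lfloor\frac{m-1}{H+2}\Big\rfloor,\qquad s=\Big\lfloor\frac m{120H\ln m}\Big\rfloor,\qquad\eta=\frac1{32m}.$$

By Eq.(15), $r\ge m/(4H)$ and $\ln s\ge\Lambda/2$. Hence

$$b\ln s\ge64,\qquad\lfloor(r-1)/s\rfloor\ge30\ln m-2\ge17\log_2m. \tag{17}$$

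*Step 1: predicting the order.* Positions will refer to the shortened sequences $(\pi(2),\dots,\pi(m))$. For $j=1,\dots,H+1$, window $j$ consists of positions $jr+1,\dots,(j+1)r$. Let $\mathcal A_j$ be the set of prefixes of length $jr$ that occur in $\Pi$. For $P\in\mathcal A_j$, let $Q(P)$ be a most frequent continuation of length $r$ among the orders with prefix $P$.

Fix $\pi\in\Pi$. Whenever its window differs from the predicted continuation, the number of orders that still agree with it falls by at least half. This number starts at no more than $2^H$ and never falls below $1$. Thus at least one of the $H+1$ windows of $\pi$ is predicted exactly.

*Step 2: reading a prefix.* For $P=(i_1,\dots,i_q)\in\mathcal A_j$ and $y\in\mathbb R^m$, define

$$\varphi_P(y)=\Big[\min\big\{y_{i_1}-y_{i_2},\dots,y_{i_{q-1}}-y_{i_q},\ y_{i_q}-\max_{i\notin P}y_i\big\}\Big]_+.$$

Each $\varphi_P$ is $\sqrt2$-Lipschitz. It is positive exactly when $P$ lists the $q$ largest entries of $y$ in strictly decreasing order, with no tie outside $P$. For each $j$ and $y$, at most one of these functions is positive.

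Choose unit vectors $g_P\in\mathbb R^{12H}$, $P\in\mathcal A_j$, with $|g_P^{\rm T}g_{P'}|\le1/2$ for $P\ne P'$. Such vectors exist. For two normalized random sign vectors the inequality fails with probability at most $2\exp(-12H/8)$ (Hoeffding, 1963), and $4^H\exp(-3H/2)<1$.

Let $\mathbf 1_{Q(P)}\in\mathbb R^m$ be the indicator vector of the blocks in $Q(P)$, and put

$$S_j(y)=\sum_{P\in\mathcal A_j}\varphi_P(y)\,r^{-1/2}\,\mathbf 1_{Q(P)}\,g_P^{\rm T}\in\mathbb R^{m\times12H}.$$

Matrices of this shape carry the Frobenius norm. The map $S_j$ is $2\sqrt2$-Lipschitz. Indeed, if different prefixes $P,P'$ are active at $y,y'$, then $\varphi_P(y')=\varphi_{P'}(y)=0$, and so

$$\|S_j(y)-S_j(y')\|\le\varphi_P(y)+\varphi_{P'}(y')\le2\sqrt2\,\|y-y'\|.$$

In all other cases the constant $\sqrt2$ suffices.

*Step 3: combining the unstable matrices.* Let $M_P$ be the $m\times m$ matrix obtained by placing the matrix of Lemma 3 on the indices $Q(P)$, in their predicted order. Its other entries are zero. On the union of the subspaces $\{fg_P^{\rm T}:f\in\mathbb R^m\}$, $P\in\mathcal A_j$, define

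$$T_j(fg_P^{\rm T})=(M_Pf)g_P^{\rm T}.$$

For $P\ne P'$,

$$\|fg_P^{\rm T}-f'g_{P'}^{\rm T}\|^2\ge\|f\|^2+\|f'\|^2-\|f\|\|f'\|\ge\tfrac14(\|f\|+\|f'\|)^2.$$

Since $\|M_P\|\le1/8$, the map $T_j$ is well defined and $\frac14$-Lipschitz. Extend it to $\mathbb R^{m\times12H}$ by Kirszbraun's theorem.

Write $v=(y,W_1,\dots,W_{H+1})$, with $y\in\mathbb R^m$ and $W_j\in\mathbb R^{m\times12H}$. Block $i$ consists of $y_i$ and the $i$th rows of the $W_j$. Set

$$B(\tau,v)=\Big(\eta(\mathbf 1^{\rm T}y-\tau)\mathbf 1,\ \big(-T_j(W_j)-\eta S_j(y)\big)_{j=1}^{H+1}\Big). \tag{18}$$

Then $B(0,0)=0$, and the Lipschitz constant of $B$ is at most

$$\eta m+\eta\sqrt m+\tfrac14+2\sqrt2\,\eta\sqrt{H+1}<\tfrac12.$$

*Step 4: following the sweep.* The entry of $y$ written at position $p$ equals $b\eta\tau(1-b\eta)^{p-1}$. These entries are positive and strictly decreasing. Each of them, and each gap between consecutive ones, is at least $(b\eta)^2\tau/2$.

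Take a window $j$ that is predicted exactly, and let $P$ be the prefix of $\pi$ before it. Until $jr$ entries have been written, $S_j(y)=0$, so $W_j$ stays zero. Afterwards $P$ is the only active prefix in $\mathcal A_j$, and $\varphi_P(y)\ge(b\eta)^2\tau/2$. By induction, $W_j$ then stays of the form $fg_P^{\rm T}$.

Let $f_1,\dots,f_r$ be the coefficients written during window $j$. When $f_p$ is written, the coefficients at positions $p,\dots,r$ of the window are still zero. Eq.(18) therefore gives

$$f_p\ge f_0+b\sum_{1\le q<p}M_{pq}f_q,\qquad f_0=\frac{(b\eta)^3\tau}{2\sqrt m}\ge m^{-7}\tau,$$

where we used $b\ge1/m$ and that $m$ is large. By Lemma 3 and Eq.(17), $f_r\ge m^{10}\tau$. This row is never overwritten again. ∎

Theorem 2 will force $\beta$ to be small. The next result shows that long correction steps cannot make up for a small $\beta$. We identify $\mathbb C$ with $\mathbb R^2$.

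**Theorem 3** Let $0<2\sigma\le\vartheta\le1/84$ and $J=\lfloor\log_2(\vartheta/\sigma)\rfloor$. For $j=1,\dots,J$, put

$$\omega_j=2^{-j},\qquad a_j=\sigma+\mathrm i\omega_j,\qquad p_j=2^j/Z,\qquad Z=\sum_{l=1}^J2^l.$$

Then, for all $0<\beta\le\vartheta$ and $t>0$,

$$E(t,\beta):=\sum_{j=1}^Jp_j\ln\big|1-ta_j(1-\beta a_j)\big|^2\ge\min\{\sigma t,\tfrac12\}-1600\sigma\vartheta. \tag{19}$$

**Proof** We have $\vartheta/(2\sigma)<Z<2\vartheta/\sigma$. Put $\rho_j=\sigma+\vartheta\omega_j^2$ and $y_j=t\omega_j/2$. Since $\sigma/\omega_J\le\vartheta$,

$$\rho_j/\omega_j\le3\vartheta/2,\qquad\sum_j\rho_j/\omega_j\le3\vartheta.$$

The number $a_j(1-\beta a_j)$ has real part at most $\rho_j$ and imaginary part at least $\omega_j/2$. Hence

$$|1-ta_j(1-\beta a_j)|^2\ge1+y_j^2-2t\rho_j,\qquad\frac{2t\rho_j}{1+y_j^2}\le3\vartheta.$$

Using $\ln(1-x)\ge-2x$ for $0\le x\le1/2$, we get

$$E\ge\sum_jp_j\ln(1+y_j^2)-\min\{12\vartheta t/Z,\ 6\vartheta\}.$$

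If $y_1\le1$, the first term of the sum is at least $t^2/(16Z)$. Then

$$E\ge\frac{t^2/16-12\vartheta t}Z\ge\frac{2\vartheta t-784\vartheta^2}Z\ge\sigma t-1568\sigma\vartheta.$$

If $y_1>1>y_J$, some $j$ has $1\le y_j<2$. Its term is at least $t\ln2/(4Z)\ge t/(6Z)$, so

$$E\ge(1/6-12\vartheta)t/Z\ge2\vartheta t/Z\ge\sigma t.$$

If $y_J\ge1$, then $E\ge\ln2-6\vartheta\ge1/2$. ∎

## MAIN THEORETICAL RESULT

**Theorem 4** There are absolute constants $\Lambda_0$ and $c_0>0$ with the following property. Assume Eq.(15) and $\ln m\le\kappa\le m$. Let $\Pi_0,\Pi_1,\dots$ be arbitrary lists of at most $2^H$ orders each.

Then there are a problem in $\mathcal P(m,\kappa)$ with $\Omega=\mathbb R^n$ and blocks of dimension $O(\kappa H^2\Lambda)$, a point $u^0\ne u^*$, and an integer $N\ge c_0\kappa\Lambda$, such that every regular run of Algorithm I or II from $u^0$ satisfies

$$\beta_k\le512/\Lambda\quad(k<N),\qquad\|u^k-u^*\|^2\ge\tfrac79\|u^0-u^*\|^2\quad(k\le N). \tag{20}$$

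**Proof** Put

$$\sigma=\frac2\kappa,\quad\vartheta=\frac{512}\Lambda,\quad N=\Big\lfloor\frac1{12800\sigma\vartheta}\Big\rfloor,\quad\varepsilon=(\kappa N)^{-1/2},\quad\theta_l=\frac\vartheta2\Big(1+\frac lN\Big).$$

For large $\Lambda_0$, the hypotheses of Theorem 3 hold, $\vartheta\ge2/m$, and $c_0\kappa\Lambda\le N\le\kappa\Lambda\le m^2$.

*Step 1: the problem.* Each block $i$ contains a slow variable $x_i=(c_i,\zeta_i)\in\mathbb R\times\mathbb C^J$. Let $A=\mathrm{diag}(\sigma,a_1,\dots,a_J)$.

For $l=0,\dots,N-1$, take the space $V^l$ and the map $B^l$ that Theorem 2 gives for $\Pi_l$. Add a variable $v^l\in V^l$, distributed over the $m$ blocks. As usual in lower bound constructions (Nemirovsky and Yudin, 1983), each iteration will meet coordinates that are still untouched. Define

$$\tau_l(x)=\varepsilon\Big[(1-\theta_l\sigma)\max_ic_i-\min_ic_i\Big]_+$$

and

$$F^0(x,v)=(0,v),\qquad G(x,v)=\Big((Ax_i)_{i=1}^m,\ \big(B^l(\tau_l(x),v^l)\big)_{l=0}^{N-1}\Big). \tag{21}$$

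The blocks have the stated dimension.

Each $\tau_l$ is $2\varepsilon$-Lipschitz. For two points that differ by $(\Delta x,\Delta v)$, the second component of $G$ therefore changes by a vector $\Delta B$ with

$$\|\Delta B\|^2\le\tfrac14\|\Delta v\|^2+\kappa^{-1}\|\Delta x\|^2.$$

Since $\|A\|^2\le\sigma^2+1/4$, the map $G$ is $1$-Lipschitz. For $F=F^0+G$, the monotonicity product is at least

$$\sigma\|\Delta x\|^2+\tfrac12\|\Delta v\|^2-\kappa^{-1/2}\|\Delta x\|\|\Delta v\|\ge\kappa^{-1}\|\Delta x\|^2+\tfrac14\|\Delta v\|^2.$$

Thus the problem lies in $\mathcal P(m,\kappa)$. Also, $F$ is $2$-Lipschitz and $F(0)=0$, so $u^*=0$.

Start with $v=0$ and, in every block, $c=8^{-1/2}$ and $\zeta=(\sqrt{p_1},\dots,\sqrt{p_J})$. Then $\|u^0\|^2=9m/8$.

*Step 2: the slow variables.* There are no constraints, so $d=\beta F(\tilde v)$. Both algorithms read

$$u^{k+1}=u^k-t_kF(\tilde v^k),\qquad t_k=\alpha_k\beta_k.$$

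Whatever the orders are, all blocks of $u^k$ share one slow variable $x^k=(c^k,\zeta^k)$, and

$$x^{k+1}=[I-t_kA(I-\beta_kA)]x^k.$$

Suppose that $k\le N$ and $\beta_l\le\vartheta$ for all $l<k$. By (R1), Jensen's inequality and Theorem 3,

$$\frac18\ge\ln\|\zeta^k\|^2\ge\sum_{l<k}E(t_l,\beta_l)\ge\sum_{l<k}\min\{\sigma t_l,\tfrac12\}-\frac18.$$

It follows that $\sum_{l<k}\sigma t_l\le1/4$. Hence

$$c^k\ge\tfrac34c^0\ge\tfrac14,\qquad\|u^k\|^2\ge m\exp(-1/8)\ge\tfrac79\|u^0\|^2. \tag{22}$$

*Step 3: the proximal parameters.* We prove the following statement by induction on $k\le N$:

$$\beta_l\le\vartheta\ \text{ for }l<k,\qquad v^l=0\text{ in }u^k\ \text{ for }k\le l<N. \tag{23}$$

It is true for $k=0$. Assume it for some $k<N$. Then Eq.(22) holds.

When the first block of sweep $k$ is visited, all $c_i$ equal $c^k>0$, so every $\tau_l$ vanishes. At each later visit, both values $c^k$ and $(1-\beta_k\sigma)c^k$ occur among the $c_i$. Therefore, at all these visits,

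$$\tau_l=\varepsilon\sigma c^k[\beta_k-\theta_l]_+. \tag{24}$$

Suppose that $\beta_k>\theta_{k+1}$. Then

$$\tau_k\ge\frac{\varepsilon\sigma\vartheta}{8N}\ge m^{-6}.$$

The variable $v^k$ starts the sweep at zero, and its first block stays zero. On the remaining blocks, Eq.(6) is exactly Eq.(16), with

$$b=\frac{\beta_k}{1+\beta_k}\in[\vartheta/4,1]=[128/\Lambda,1].$$

Theorem 2 gives $\|e^k\|\ge m^4$ and $\|\tilde v^k\|\ge m^4$. By strong monotonicity and (R1),

$$(e^k)^{\rm T}F(\tilde v^k)\le\|e^k\|\big(2\|u^k\|-\kappa^{-1}\|e^k\|\big)<0.$$

The predictor is not separating, so (R2) forces $\alpha_k\ge1/m$. Since $\beta_k\ge\vartheta/2\ge1/m$ and $\|F(\tilde v^k)\|\ge\|\tilde v^k\|/\kappa\ge m^3$, we obtain

$$\|u^{k+1}\|\ge m-\|u^0\|>\|u^0\|.$$

This contradicts (R1). Hence $\beta_k\le\theta_{k+1}\le\vartheta$.

Now let $l\ge k+1$. By Eq.(24), $\tau_l$ vanishes throughout the sweep. It also vanishes at $\tilde v^k$, where all $c_i$ equal $(1-\beta_k\sigma)c^k>0$. Since $B^l(0,0)=0$, the $l$th components of $\tilde v^k$ and of $F(\tilde v^k)$ are zero. So $v^l=0$ in $u^{k+1}$, and the induction is complete.

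Eqs.(22) and (23) give Eq.(20). ∎

**Theorem 5** There is an absolute constant $m_0$ such that, for $m\ge m_0$, $1\le H\le m/(\ln m)^2$ and $\ln m\le\kappa\le m$,

$$T(m,H,\kappa)=\Theta\big(\kappa\ln(m/H)\big).$$

This holds for each of the two algorithms. The upper bound is attained by runs that satisfy Eq.(4) with $\nu=1/4$ and $\mu=1$.

**Proof** In this range $\ln(m/H)\ge2\ln\ln m$. Thus $\Lambda\ge\frac12\ln(m/H)$, and $\Lambda\ge\Lambda_0$ for large $m$. Theorem 4 gives the lower bound.

For the upper bound, $w\ge H/(2\log_2m)$, so $\Gamma=O(\ln(m/H))$. Take $\Pi_k=\Pi^*$ for all $k$. The run in Theorem 1 that uses orders with $\|\xi\|\le\|e\|/4$ is regular. By Eq.(12), it halves the distance within $\lceil28\kappa\Gamma\rceil$ iterations. ∎

**Remark 1** If the block dimension may be exponential in $H$, Theorem 4 also holds with the larger value $\Lambda=\ln[m/(H+\ln m)]$. Only Theorem 2 has to be replaced.

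Take one vector $v^\pi\in\mathbb R^m$ for each $\pi\in\Pi$, and put

$$B(\tau,v)^\pi=-M_\pi v^\pi-\frac{\tau\mathbf 1}{4\sqrt{m|\Pi|}}.$$

Here $M_\pi$ is the matrix of Lemma 3 along $\pi(2),\dots,\pi(m)$, with $s=\lfloor m/[60(H+\ln m)]\rfloor$. This map is $\frac12$-Lipschitz, and $\ln s\ge\Lambda/2$. In the order $\pi$, Lemma 3 gives

$$\|v^\pi\|\ge\frac{b\tau\,2^{\lfloor(m-2)/s\rfloor}}{4\sqrt{m2^H}}\ge m^{10}\tau.$$

Consequently, for $\ln m\le\kappa\le m$, matching the $O(\kappa)$ bound of the Jacobi predictor requires $H=\Omega(m)$. By Theorem 1, $H=\lceil m\log_2m\rceil$ is enough.

## IMPLEMENTATION DETAILS AND EXAMPLES

The rate in Theorem 1 can be obtained in expectation without searching the list.

Step 0: Form the $w$ groups of Section 3, take $\beta$ from Eq.(10), and choose $u^0\in\Omega$.

Step 1: Draw a uniformly random order of the groups.

Step 2: Compute $\tilde v^k$ by one sweep of Eq.(6), storing the values $G_i(z^{(i)})$.

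Step 3: Evaluate $G(\tilde v^k)$, form $\xi^k$, and apply either correction in Eq.(3) with $\alpha=1$. Return to Step 1.

The following examples concern regular runs, with $m$ large and $\ln m\le\kappa\le m$.

**Example 1** For a deterministic schedule fixed in advance, each $\Pi_k$ has one element. This includes cyclic sweeps, alternating forward and backward sweeps, and rotating shifts. Every such schedule needs $\Omega(\kappa\ln m)$ iterations on some problem, however $\alpha_k$ and $\beta_k$ are tuned.

**Example 2** Suppose a fixed generator produces all the orders from a seed of at most $m^{1-\delta}$ bits, with $0<\delta<1$ fixed. Let $\Pi_k$ be the set of its possible $k$th outputs. Theorem 4 gives one problem, of dimension polynomial in $m$, on which $\Omega(\delta\kappa\ln m)$ iterations are needed for every seed.

**Example 3** Suppose each iteration tries polynomially many prescribed orders and keeps whichever it prefers. Then $H=O(\ln m)$ for a fixed polynomial, and $\Omega(\kappa\ln m)$ iterations are still needed. This remains true if the trials are free.

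We report no numerical experiments. The lower bound is asymptotic, and its constants have not been optimized.

## CONCLUSION

The error criterion of (Tao, 2007) permits a Gauss-Seidel predictor, but its worst-case cost depends on how many orders are available. In the range of Theorem 5, the best lists of $2^H$ orders need $\Theta(\kappa\ln(m/H))$ iterations to halve the distance along regular runs. Neither the choice of correction direction nor the choice of step sizes removes this loss.

Several cases remain open. Our example uses nonlinear coupling and vector blocks, so it does not settle the scalar, affine coupling of Tao's numerical tests. It does not cover runs that violate (R1) or (R2), or rules that build an unrestricted order from the iterates. Finally, the least $H$ that gives $O(\kappa)$ iterations has only been located between the orders $m$ and $m\ln m$.
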